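# The Bias–Variance Frontier of the Underdetermined Sparse Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonrandom vector of length $N$ with at most $S$ nonzero entries is observed through $M$ linear measurements in white Gaussian noise of variance $\sigma^2$, where $S\log N\le M\le N/2$. Unbiased estimation is then impossible. We determine how small the worst-case bias can be when the worst-case variance is at most $\bar vN\sigma^2$. With $D=\log(N/S)/\log(M/S)$, the minimum squared bias has order $S\sigma^2(D+\log(1/\bar v))$ for $\bar v\le1$ and $S\sigma^2D^2/(D+\log\bar v)$ for $\bar v\ge1$. The lower bound holds for every estimator and every matrix with normalized columns. For standard compressed sensing matrices with slight oversampling, an efficient estimator attains it within a constant factor, at variances ranging from the minimax risk to beyond every polynomial in $N$. For $S\le N^{1-\eta}$, a squared bias of the oracle order $S\sigma^2$ is achievable with polynomial variance exactly when $M\ge S\exp(\Omega(\sqrt{\log N}))$.

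**Index Terms.** Sparse linear model, compressed sensing, bias–variance trade-off, variance bound, debiasing, reproducing kernel Hilbert space.

## I. Introduction

In the *sparse linear model* (SLM), a nonrandom vector from the set
$$
\mathcal X_S\triangleq\{\mathbf x\in\mathbb R^N:\|\mathbf x\|_0\le S\}
$$
is to be estimated from
$$
\mathbf y=\mathbf H\mathbf x+\mathbf n,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I).
$$
The sparsity degree $S\ge1$, the noise variance $\sigma^2$ and the matrix $\mathbf H=(\mathbf h_1\cdots\mathbf h_N)\in\mathbb R^{M\times N}$ are fixed and known. Our subject is the underdetermined case of compressed sensing, and we assume throughout that
$$
\|\mathbf h_k\|\le1\ \text{ for all }k,\qquad N\ge8,\qquad S\log N\le M\le N/2. \tag{1}
$$
Here $\|\cdot\|$ is the Euclidean norm, and logarithms are natural.

Ben-Haim and Eldar [1] derived the Cramér–Rao bound for the SLM. They observed that for $M<N$, no finite-variance estimator is unbiased on $\mathcal X_S$. Schmutzhard, Jung, Hlawatsch, Ben-Haim and Eldar [2], [3] obtained further variance bounds from the theory of reproducing kernel Hilbert spaces (RKHS). These bounds take a bias function as their input, but they do not tell us which bias functions are achievable at a given variance. For instance, the bound of [2] is finite for zero bias, which is not achievable at all.

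One can instead constrain only the size of the bias or of its gradient [4]. The closest result of this type is due to Derumigny and Schmidt-Hieber [5]. For $S\ll\sqrt N$ and orthogonal or very incoherent $\mathbf H$, they show that a squared bias below a small multiple of $S\sigma^2\log(N/S^2)$ inflates the variance polynomially. Their variance bounds do not exceed the order $N\sigma^2$, and so do not capture the cost of having few measurements. The minimax risk, of order $S\sigma^2\log(N/S)$ [6], constrains only the sum of squared bias and variance. General results such as [7] show that the variance diverges as the bias vanishes, but give no rate.

Here we determine the trade-off up to constant factors. Let
$$
L\triangleq\log\frac NS,\qquad \rho\triangleq\frac MS,\qquad D\triangleq\frac{L}{\log\rho},
$$
and
$$
\psi(\bar v)\triangleq\begin{cases}D+\log(1/\bar v),&0<\bar v\le1,\\[1mm] \dfrac{D^2}{D+\log\bar v},&\bar v\ge1.\end{cases} \tag{2}
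$$
We show that every estimator with worst-case variance at most $\bar vN\sigma^2$ has worst-case squared bias at least a constant times $S\sigma^2\psi(\bar v)$. We also construct an estimator that attains this order.

The reason for (2) is as follows. Consider the mean response of an estimator to one additional nonzero entry of amplitude $t$. The shortage of measurements forces this response to be nearly flat at $t=0$, to an order proportional to $D$. The variance constraint limits how fast it can rise afterwards. Hence it cannot follow $t$ until $t$ is of order $\sigma\sqrt{\psi(\bar v)}$.

Several of our tools have precedents. Polynomial duality and the resulting inverse-logarithmic rates are familiar from the estimation of nonsmooth functionals [8]–[10]. The dimension count in Section IV-C is of the kind used in [11], and Section IV-D is related in spirit to low-degree estimation bounds [12]. Our estimator is a nonlinear variant of one-step debiasing [13], [14] with Gaussian noise splitting [15]. It uses an arcsine expansion that also appears in [16].

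Sections II and III collect definitions and tools. The lower bound is derived in Section IV, and the matching estimator in Section V. Section VI specializes both results to polynomial variance.

## II. Basic Concepts

### A. Worst-Case Bias and Variance

The bias and variance of an estimator $\hat{\mathbf x}(\mathbf y)\in\mathbb R^N$ are
$$
\mathbf b(\mathbf x)\triangleq\mathsf E_{\mathbf x}\hat{\mathbf x}-\mathbf x,\qquad v(\mathbf x)\triangleq\mathsf E_{\mathbf x}\|\hat{\mathbf x}-\mathsf E_{\mathbf x}\hat{\mathbf x}\|^2 .
$$
For $0<V<\infty$, the *bias–variance frontier* is
$$
B_{\mathbf H}(V)\triangleq\inf\Big\{\sup_{\mathbf x\in\mathcal X_S}\|\mathbf b(\mathbf x)\|\ :\ \sup_{\mathbf x\in\mathcal X_S}v(\mathbf x)\le V\Big\}.
$$
We write $\bar v\triangleq V/(N\sigma^2)$ and $\log_+\triangleq\max\{\log,0\}$. Estimates need not be sparse. Randomization does not change the frontier, since conditioning on $\mathbf y$ preserves the bias and cannot increase the variance.

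By scaling, we take $\sigma=1$ in all derivations. We will often use the following consequences of (1):
$$
\rho\ge\log N>2,\qquad N/S=\rho^D>4,\qquad 1<D<1.5\rho .
$$

### B. Restricted Isometry

Let $\delta$ be the smallest number such that $\big|\|\mathbf H\mathbf z\|^2-\|\mathbf z\|^2\big|\le\delta\|\mathbf z\|^2$ for all $\mathbf z\in\mathcal X_{4S}$. With $\mathbf G\triangleq\mathbf H^T\mathbf H$, it follows that
$$
\big\|\big((\mathbf G-\mathbf I)\mathbf z\big)_{\mathcal I}\big\|\le\delta\|\mathbf z\|\qquad\text{for }\mathbf z\in\mathcal X_{2S},\ |\mathcal I|\le2S. \tag{3}
$$
For the upper bound only, we will assume
$$
\|\mathbf h_k\|=1\ \text{ for all }k,\qquad \delta\le C_0\sqrt{L/\rho}. \tag{4}
$$
A matrix with independent, equiprobable entries $\pm1/\sqrt M$ satisfies (4) with an absolute constant $C_0$, with probability at least $1-2e^{-SL}$ [17, Thm. 9.2].

### C. Two Quadrature Rules

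V. A. Markov's coefficient theorem [18] implies that a real polynomial $p$ of degree at most $m$ satisfies
$$
|p^{(\ell)}(0)|\le(m/r)^\ell\max_{|t|\le r}|p(t)|. \tag{5}
$$
For a signed measure $\nu$, we denote the total variation norm by $\|\nu\|$.

**Lemma 1.** *Let $m\ge d\ge1$ be integers, let $r>0$, and put $\tau=dr/(6m)$. There are finitely supported signed measures $\kappa,\nu$ on $[-r,r]$ with $\|\kappa\|\le m/r$ and $\|\nu\|\le3$ such that, for all $p$ of degree at most $m$,*
$$
\int p\,d\kappa=p'(0),\qquad \int p\,d\nu=\sum_{\ell=1}^d\frac{p^{(\ell)}(0)}{\ell!}\tau^\ell .
$$

*Proof.* By the Hahn–Banach and Carathéodory theorems, it suffices to bound the two functionals when $|p|\le1$ on $[-r,r]$. The first bound is (5). The second functional equals $p(\tau)-p(0)-\sum_{\ell>d}p^{(\ell)}(0)\tau^\ell/\ell!$. By (5), its modulus is at most
$$
2+\sum_{\ell>d}\frac{(d/6)^\ell}{\ell!}\le2+\sum_{\ell\ge2}(e/6)^\ell\le3.\qquad\blacksquare
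$$

## III. The RKHS Framework

At a point $\mathbf x_0\in\mathcal X_S$, the RKHS of the SLM [2], [19] has kernel $\exp(\mathbf w^T\mathbf w')$, where $\mathbf w=\mathbf H(\mathbf x-\mathbf x_0)$ and $\mathbf w'=\mathbf H(\mathbf x'-\mathbf x_0)$. We use this kernel on all of $\mathbb R^M$. Its decomposition into homogeneous parts shows that the mean of a finite-variance estimator is locally close to a polynomial.

**Lemma 2.** *Let a scalar estimator $\hat g(\mathbf y)$ have variance $v_0<\infty$ at $\mathbf x_0$. Then $\Phi(\mathbf w)\triangleq\mathsf E\,\hat g(\mathbf H\mathbf x_0+\mathbf w+\mathbf n)$ is smooth on $\mathbb R^M$, and its Taylor polynomial $\Phi_m$ of degree $m$ at $\mathbf 0$ satisfies*
$$
|\Phi(\mathbf w)-\Phi_m(\mathbf w)|^2\le v_0\sum_{\ell>m}\frac{\|\mathbf w\|^{2\ell}}{\ell!}. \tag{6}
$$
*In particular,*
$$
|\Phi(\mathbf w)-\Phi_m(\mathbf w)|\le2^{-m}\sqrt{v_0}\qquad\text{for }\|\mathbf w\|\le\sqrt m/4. \tag{7}
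$$

*Proof.* We have $\Phi(\mathbf w)=\mathsf E\{\hat g(\mathbf H\mathbf x_0+\mathbf n)\,e^{\mathbf w^T\mathbf n-\|\mathbf w\|^2/2}\}$, which is smooth because $\hat g(\mathbf H\mathbf x_0+\mathbf n)$ is square integrable. The exponential has the Hermite expansion $\sum_{\ell\ge0}q_\ell(\mathbf w,\mathbf n)$, where $q_\ell$ is a homogeneous polynomial of degree $\ell$ in $\mathbf w$. The $q_\ell$ are orthogonal random variables, with $q_0=1$ and $\mathsf Eq_\ell^2=\|\mathbf w\|^{2\ell}/\ell!$. Thus $\Phi-\Phi_m$ is the covariance of $\hat g$ with $\sum_{\ell>m}q_\ell$, and the Cauchy–Schwarz inequality gives (6). In the range of (7), the $\ell$th term of the sum in (6) is at most $(e/16)^\ell\le4^{-\ell}$. $\blacksquare$

In one dimension, the same expansion yields Parseval's identity. If $u\sim\mathcal N(t,2)$, $\phi(u)$ is square integrable, and $\mu(t)=\mathsf E\phi(u)$, then
$$
\operatorname{var}\phi(u)=\sum_{\ell\ge1}\frac{2^\ell\,\mu^{(\ell)}(t)^2}{\ell!}. \tag{8}
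$$

## IV. A Lower Bound for Every System Matrix

Fix an estimator with $v(\mathbf x)\le V$ and $\|\mathbf b(\mathbf x)\|\le\beta\sqrt S$ on $\mathcal X_S$. We will bound $\beta$ from below. Define $\boldsymbol\Gamma(\mathbf u)\triangleq\mathsf E\,\hat{\mathbf x}(\mathbf u+\mathbf n)$ for $\mathbf u\in\mathbb R^M$, so that $\boldsymbol\Gamma(\mathbf H\mathbf x)=\mathbf x+\mathbf b(\mathbf x)$.

### A. Averaging the Bias Constraint

Let $\nu,\kappa$ be nonzero, finitely supported signed measures on $\mathbb R$ with total mass zero, and suppose that $\tau\triangleq\int t\,d\nu>0$. Let $\alpha_\nu,\alpha_\kappa$ be their densities with respect to the probability measure
$$
\pi\triangleq\frac12\Big(\frac{|\nu|}{\|\nu\|}+\frac{|\kappa|}{\|\kappa\|}\Big).
$$
Since $|\alpha_\nu|\le2\|\nu\|$, we have under $\pi$
$$
\mathsf E\alpha_\nu=0,\qquad \mathsf E|\alpha_\nu|=\|\nu\|,\qquad \mathsf E\alpha_\nu^2\le2\|\nu\|^2, \tag{9}
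$$
and likewise for $\kappa$.

Draw indices $j_1,j_2,\ldots$ uniformly from $\{1,\ldots,N\}$ and amplitudes $t_1,t_2,\ldots$ from $\pi$, all independently. With $\mathbf e_j$ the $j$th unit vector, our test points are
$$
\mathbf X_s\triangleq\sum_{i=1}^st_i\mathbf e_{j_i}\in\mathcal X_S,\qquad 0\le s\le S.
$$
Put $s_0\triangleq\lfloor S/2\rfloor$.

Let $\mathbf A\in\mathbb R^{N\times N}$ be an orthogonal projection matrix with $\operatorname{tr}\mathbf A\ge N/2$, to be chosen later. The variances $v_k(\mathbf x)$ of the entries of $\mathbf A\hat{\mathbf x}$ sum to at most $V$. Hence
$$
\frac1N\sum_k\sqrt{v_k(\mathbf x)}\le\sqrt{\bar v},\qquad\mathbf x\in\mathcal X_S. \tag{10}
$$
The *mean response* to an additional entry of amplitude $t$ is
$$
f(t)\triangleq\frac1N\sum_{k=1}^N\mathsf E\,(\mathbf A\boldsymbol\Gamma)_k(\mathbf H\mathbf X_{s_0}+t\mathbf h_k).
$$
With $s=s_0+1\ge S/2$, we obtain
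$$
\begin{aligned}
\int f\,d\nu&=\mathsf E\big\{\alpha_\nu(t_s)\big(\mathbf A\mathbf X_s+\mathbf A\mathbf b(\mathbf X_s)\big)_{j_s}\big\}\\
&=\tau\,\frac{\operatorname{tr}\mathbf A}{N}+\frac1s\,\mathsf E\Big\{\big(\mathbf A\mathbf b(\mathbf X_s)\big)^T\sum_{i=1}^s\alpha_\nu(t_i)\mathbf e_{j_i}\Big\}.
\end{aligned}
$$
The first term uses $\mathsf E\alpha_\nu=0$, and the second uses the symmetry of $\mathbf X_s$ in the pairs $(j_i,t_i)$. By (9), the sum over $i$ has mean squared norm at most $2s\|\nu\|^2$. The Cauchy–Schwarz inequality therefore gives
$$
\frac\tau2\le\Big|\int f\,d\nu\Big|+2\|\nu\|\beta. \tag{11}
$$

This already handles very small variances. Suppose $\log(1/\bar v)\ge16$, and take $\mathbf A=\mathbf I$ and $\tau^2=\log(1/\bar v)$. Let $\nu=\kappa$ have mass $+1$ at $\tau$ and $-1$ at $0$. By (6) with $m=0$ and (10), $|f(\tau)-f(0)|\le(\bar ve^{\tau^2})^{1/2}=1$. Then (11) gives $\tau/2\le1+4\beta$, and so
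$$
\beta^2\ge\frac{\log(1/\bar v)}{256}\qquad\text{if }\log(1/\bar v)\ge16. \tag{12}
$$

### B. Reduction to the First Derivatives of the Response

Now let $\bar v$ be arbitrary, and set
$$
d\triangleq\max\{1,\lfloor D/8\rfloor\},\qquad m\triangleq d+20+\lceil2\log_+\bar v\rceil,\qquad \tau\triangleq\frac{d}{24\sqrt m}.
$$
Since $2^{-m/2}\sqrt{\bar v}\le2^{-10}$ and $2^{-m/2}\le1/\sqrt m$,
$$
2^{-m}\sqrt{\bar v}\le\frac{\tau}{42d}. \tag{13}
$$
Take $\nu$ from Lemma 1 with $r=\sqrt m/4$. By (7) and (10), $f$ differs on $[-r,r]$ from its Taylor polynomial of degree $m$ by at most $2^{-m}\sqrt{\bar v}$. Thus $\int f\,d\nu$ is within $\tau/14$ of
$$
\Theta\triangleq\sum_{\ell=1}^d\frac{f^{(\ell)}(0)}{\ell!}\tau^\ell ,
$$
and (11) becomes
$$
\tfrac37\tau\le|\Theta|+6\beta. \tag{14}
$$
In the next two subsections we choose $\mathbf A$ and $\kappa$ so that
$$
|\Theta|\le\beta+\tau/40. \tag{15}
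$$
This is where the number of measurements enters. We write $\partial_{\mathbf h}$ for the directional derivative along $\mathbf h$.

### C. Flatness by Counting Dimensions

Suppose that $D<16$ or $S<D$, and take $\kappa=\nu$. Let $\mathcal U$ be the space of all $\mathbf a\in\mathbb R^N$ such that $\sum_ka_kp(\mathbf h_k)=0$ for every polynomial $p$ on $\mathbb R^M$ with degree at most $d$ and $p(\mathbf 0)=0$. Its codimension is at most $(M+1)^d-1$.

This number is at most $N/2$. For $D<16$, we have $d=1$, and the claim is part of (1). For $D\ge16$ and $S<D$, we have $S\le\rho^2$ and hence $M+1\le\rho^4$. It follows that
$$
(M+1)^d\le\rho^{D/2}=\sqrt{N/S}\le N/2.
$$

Let $\mathbf A$ project onto $\mathcal U$. For $1\le\ell\le d$, the function $p_{i,\ell}(\mathbf h)\triangleq\mathsf E\,\partial_{\mathbf h}^\ell\Gamma_i(\mathbf H\mathbf X_{s_0})$ is a homogeneous polynomial of degree $\ell$ in $\mathbf h$. Every column of $\mathbf A$ lies in $\mathcal U$, so
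$$
Nf^{(\ell)}(0)=\sum_i\sum_kA_{ki}\,p_{i,\ell}(\mathbf h_k)=0.
$$
Hence $\Theta=0$, and (15) holds.

### D. Flatness by Reweighting the Test Points

Suppose now that $S\ge D\ge16$. A dimension count would yield flatness only to an order of about $\log N/\log M$, which can be much smaller than $D$. Instead, we imitate a displacement along $\mathbf h_k$ by reweighting the random entries of the test point. Because about $S/2$ entries share this task, the cost per derivative involves $M/S$ rather than $M$.

Let $\mathbf P$ be the orthogonal projection matrix onto the row space of $\mathbf H$. Then $\mathbf H\mathbf P=\mathbf H$, $\sum_jP_{jk}^2=P_{kk}$, and $\operatorname{tr}\mathbf P\le M$. The set $\mathcal K\triangleq\{k:P_{kk}\le2M/N\}$ therefore has at least $N/2$ elements. Let $\mathbf A$ be the coordinate projection onto $\mathcal K$.

Take $\kappa$ from Lemma 1 with degree $m'\triangleq\lceil8\rho\rceil m$ and radius $r'\triangleq\sqrt{m'}/(4d)$. Then $\|\kappa\|\le4d\sqrt{m'}$. Since $d\le\rho$,
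$$
\tau^2\|\kappa\|^2\le d^4\lceil8\rho\rceil/36\le\rho^5/4. \tag{16}
$$
For $k\in\mathcal K$, define the weights $W_{k,i}\triangleq NP_{j_ik}\,\alpha_\kappa(t_i)$. They are independent for different $i$, and (9) gives
$$
\mathsf EW_{k,i}=0,\qquad \mathsf E|W_{k,i}|\le\sqrt{2M}\,\|\kappa\|,\qquad \mathsf EW_{k,i}^2\le4M\|\kappa\|^2. \tag{17}
$$
For every polynomial $p$ on $\mathbb R^M$ of degree at most $m'$ and every fixed $\mathbf u$,
$$
\mathsf E\{W_{k,i}\,p(\mathbf u+t_i\mathbf h_{j_i})\}=\sum_jP_{jk}\,\partial_{\mathbf h_j}p(\mathbf u)=\partial_{\mathbf h_k}p(\mathbf u). \tag{18}
$$

Fix $1\le\ell\le d$ and put $s=s_0+\ell$. Then $s\le S$, because $d\le S/8$. Let $\Pi_k\triangleq\prod_{i=s_0+1}^sW_{k,i}$. Condition on $\mathbf X_{s_0}$, and apply (18) $\ell$ times to the Taylor polynomial of degree $m'$ of $\Gamma_k$ at $\mathbf H\mathbf X_{s_0}$. Whenever $\Pi_k\ne0$, the displacement $\mathbf H(\mathbf X_s-\mathbf X_{s_0})$ has norm at most $\ell r'\le\sqrt{m'}/4$. So (7) and (17) yield
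$$
\Big|\mathsf E\,\partial_{\mathbf h_k}^\ell\Gamma_k(\mathbf H\mathbf X_{s_0})-\mathsf E\{\Pi_k\Gamma_k(\mathbf H\mathbf X_s)\}\Big|\le2^{-m'}\big(2M\|\kappa\|^2\big)^{\ell/2}\,\mathsf E\sqrt{v_k(\mathbf X_{s_0})}. \tag{19}
$$

Next, write $\Gamma_k(\mathbf H\mathbf X_s)=(\mathbf X_s)_k+b_k(\mathbf X_s)$. For $\ell=1$, we have $\mathsf E\{\Pi_k(\mathbf X_s)_k\}=P_{kk}$. For $\ell\ge2$ this expectation vanishes, since each summand of $\mathbf X_s$ leaves an independent factor of mean zero in $\Pi_k$.

In $\mathsf E\{\Pi_kb_k(\mathbf X_s)\}$, symmetry allows us to replace $\Pi_k$ by the average
$$
U_k\triangleq\binom s\ell^{-1}\sum_{\mathcal I\subseteq\{1,\ldots,s\},\,|\mathcal I|=\ell}\ \prod_{i\in\mathcal I}W_{k,i}.
$$
Products over different sets $\mathcal I$ are orthogonal, and $\binom s\ell\ge(S/2)^\ell/\ell!$. Hence $\mathsf EU_k^2\le\ell!\,(8\rho\|\kappa\|^2)^\ell$. The bias constraint gives
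$$
\frac1N\sum_k\sqrt{\mathsf E\,b_k^2(\mathbf X_s)}\le\beta\sqrt{S/N}=\beta\rho^{-D/2}.
$$
We now apply the Cauchy–Schwarz inequality to $\mathsf E\{U_kb_k(\mathbf X_s)\}$, insert the result in (19), and sum over $k$ and $\ell$. Using (10), we find
$$
|\Theta|\le\frac MN\tau+\beta\rho^{-D/2}\sum_{\ell=1}^d\big(8\rho\tau^2\|\kappa\|^2\big)^{\ell/2}+2^{-m'}\sqrt{\bar v}\sum_{\ell=1}^d\big(2M\tau^2\|\kappa\|^2\big)^{\ell/2}.
$$
The three terms are bounded as follows.

1. Since $M/N=\rho^{1-D}$, the first term is at most $2^{-15}\tau$.
2. By (16), $8\rho\tau^2\|\kappa\|^2\le\rho^7$. The first sum is thus at most $\rho^{4d}\le\rho^{D/2}$, and the second term is at most $\beta$.
3. By (16), $2M\tau^2\|\kappa\|^2\le N^6\le e^{6\rho}$, so the last sum is at most $de^{3\rho d}$. Since $m'-m\ge7\rho d$ and $2^7>e^3$, the third term is at most $d\,2^{-m}\sqrt{\bar v}$. By (13), this is at most $\tau/42$.

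This proves (15) in the remaining case.

### E. The Lower Bound

From (14) and (15) we obtain $\beta\ge\tau/18$. Since $d\ge D/16$ and $m\le22(D+\log_+\bar v)$, there is an absolute constant $c_1>0$ such that
$$
\beta^2\ge c_1\frac{D^2}{D+\log_+\bar v}.
$$
For $\bar v\le1$, we combine this with (12); when $\log(1/\bar v)<16$, we use $\psi(\bar v)\le17D$ instead. In all cases, $\beta^2\ge c\,\psi(\bar v)$ with an absolute constant $c>0$.

To solve for the variance, put $\xi=\beta^2/(cD)$. If $\bar v\ge1$, then $\log\bar v\ge D(1/\xi-1)$. If $\bar v<1$, then $\xi\ge1$ and $\log\bar v\ge D(1-\xi)$. Both cases imply $\log\bar v\ge D\big(1/(2\xi)-\xi\big)$. We have proved the first main result.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every SLM satisfying (1) and every $V>0$,*
$$
B_{\mathbf H}^2(V)\ \ge\ c\,S\sigma^2\,\psi\Big(\frac{V}{N\sigma^2}\Big).
$$
*In particular, every estimator with $\|\mathbf b(\mathbf x)\|^2\le\beta^2S\sigma^2$ on $\mathcal X_S$, where $\beta>0$, satisfies*
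$$
\sup_{\mathbf x\in\mathcal X_S}v(\mathbf x)\ \ge\ N\sigma^2\exp\Big(\frac{cD^2}{2\beta^2}-\frac{\beta^2}{c}\Big).
$$

## V. An Estimator Attaining the Bound

Fix $\varepsilon\in(0,1)$. In this section we assume (4) and
$$
L\le\rho^{1-\varepsilon},\qquad 1800\,SL\sigma^2\le V\le N\sigma^2\exp(\rho^{1-\varepsilon}). \tag{20}
$$
We take $N$ large in terms of $\varepsilon$ and $C_0$. Then $\rho\ge\log N$ and $L\ge\log\rho$ are large as well, and $\delta\le1/4$. The letter $C$ denotes absolute constants.

Draw $\mathbf n'\sim\mathcal N(\mathbf 0,\mathbf I)$ independently of $\mathbf y$, and form $\mathbf y_1=\mathbf y+\mathbf n'$ and $\mathbf y_2=\mathbf y-\mathbf n'$. These are independent observations of $\mathbf H\mathbf x$, with noise vectors $\mathbf n_1,\mathbf n_2\sim\mathcal N(\mathbf 0,2\mathbf I)$.

### A. A Pilot Estimate

We apply iterative hard thresholding [20] to $\mathbf y_1$. Starting from $\mathbf x^0=\mathbf 0$, let $\mathbf x^{i+1}$ retain the $S$ entries of largest magnitude of $\mathbf x^i+\mathbf H^T(\mathbf y_1-\mathbf H\mathbf x^i)$. Stop at the first $i$ with $2^i\ge2(1+\|\mathbf y_1\|)$. Call the result $\tilde{\mathbf x}$, and put $\mathbf z\triangleq\mathbf x-\tilde{\mathbf x}\in\mathcal X_{2S}$.

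We recall the standard error analysis. Let $\zeta$ be the largest norm of a projection of $\mathbf n_1$ onto the span of $2S$ columns of $\mathbf H$. With $\mathcal T$ the union of the supports of $\mathbf x$ and $\mathbf x^{i+1}$, the best approximation property of thresholding and (3) give
$$
\|\mathbf x^{i+1}-\mathbf x\|\le2\big\|\big((\mathbf I-\mathbf G)(\mathbf x^i-\mathbf x)+\mathbf H^T\mathbf n_1\big)_{\mathcal T}\big\|\le\tfrac12\|\mathbf x^i-\mathbf x\|+\sqrt5\,\zeta.
$$
Projecting $\mathbf y_1$ onto the span of the columns in the support of $\mathbf x$ shows that $\|\mathbf x\|\le2(\|\mathbf y_1\|+\zeta)$. Hence $\|\mathbf z\|\le1+6\zeta$.

The variable $\zeta^2/2$ is a maximum of $\binom N{2S}$ chi-square variables with $2S$ degrees of freedom. Therefore
$$
\mathsf E\,e^{\|\mathbf z\|^2/600}\le e^{1/300}\binom N{2S}2^S\le e^{3SL}.
$$
Let $\mathcal E$ be the event $\|\mathbf z\|^2\le6000\,SL$. By Jensen's inequality and the bound $1+t\le1200\,e^{t/1200}$,
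$$
\mathsf E\|\mathbf z\|^2\le1800\,SL,\qquad \mathsf E\big\{(1+\|\mathbf z\|^2)1_{\mathcal E^c}\big\}\le1200\,(S/N)^2. \tag{21}
$$

### B. A Scalar Estimator with a Flat Mean

Choose an integer $d\ge1$ and a bandwidth $\Lambda>0$, and put $a\triangleq d/\Lambda$. The series $\arcsin s=\sum_{\ell\text{ odd}}\gamma_\ell s^\ell$ has nonnegative coefficients with sum $\pi/2<2$. Define
$$
g(t)\triangleq a\sum_{\ell\le d,\ \ell\text{ odd}}\gamma_\ell\sin^\ell(t/a),\qquad \mu(t)\triangleq t-g(t).
$$
Expanding the powers gives $g(t)=\sum_{\ell=1}^dg_\ell\sin(\ell t/a)$ with $\sum_\ell|g_\ell|\le2a$. Moreover, $t=a\arcsin(\sin(t/a))$ for $|t|\le a$. Consequently,
$$
|g(t)|\le2a\ \ (t\in\mathbb R),\qquad |\mu(t)|\le2a\,|t/a|^{d+1}\ \ (|t|\le a). \tag{22}
$$
For $u\sim\mathcal N(t,2)$, the estimator
$$
\phi(u)\triangleq u-\sum_{\ell=1}^dg_\ell\,e^{(\ell/a)^2}\sin(\ell u/a)
$$
has mean $\mu(t)$, and
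$$
\operatorname{var}\phi(u)\le4+8a^2e^{2\Lambda^2}\qquad\text{for all }t. \tag{23}
$$

Near $t=0$, the variance can be far smaller:
$$
\operatorname{var}\phi(u)\le4a^2\,4^{-d}\qquad\text{if }d\ge240\Lambda^2\text{ and }|t|\le a/11. \tag{24}
$$
To see this, note that the square root of the right-hand side of (8) is a seminorm in $\mu$. On the monomial of degree $n$, its value is
$$
\Big(\sum_{\ell=1}^n\binom n\ell^2\ell!\,2^\ell t^{2(n-\ell)}\Big)^{1/2}\le\big(\sqrt{2n}+|t|\big)^n.
$$
We have $\mu^{(n)}(0)=0$ for $n\le d$, and $|\mu^{(n)}(0)|\le2a\Lambda^n$ for $n>d$. Under the conditions of (24), the triangle inequality thus gives
$$
\sqrt{\operatorname{var}\phi(u)}\le2a\sum_{n>d}\Big(\frac{e\Lambda(\sqrt{2n}+|t|)}{n}\Big)^n\le2a\sum_{n>d}2^{-n}=2a\,2^{-d}.
$$

### C. Correcting the Pilot Estimate

Our estimator is
$$
\hat{\mathbf x}\triangleq\tilde{\mathbf x}+\phi(\mathbf u),\qquad \mathbf u\triangleq\mathbf H^T(\mathbf y_2-\mathbf H\tilde{\mathbf x}), \tag{25}
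$$
where scalar functions act entrywise. Given $\mathbf y_1$, we have $u_k\sim\mathcal N((\mathbf G\mathbf z)_k,2)$. The conditional bias is therefore
$$
\tilde{\mathbf b}=\mu(\mathbf G\mathbf z)-\mathbf z=(\mathbf G-\mathbf I)\mathbf z-g(\mathbf G\mathbf z).
$$
Our parameters will satisfy
$$
d\ge d_0\triangleq\lceil2D/\varepsilon\rceil,\qquad \Lambda^2\le\rho^{1-\varepsilon}. \tag{26}
$$
Put $\omega\triangleq\delta\sqrt{3000L}$. By (4), (26) and $L=D\log\rho$, for large $N$,
$$
\frac\omega a\le55\,C_0\,\rho^{-\varepsilon/2}\log\rho\le\rho^{-\varepsilon/4}\le\frac1{11}. \tag{27}
$$

Suppose that $\mathcal E$ occurs. Form a set $\mathcal J$ from $2S$ indices containing the support of $\mathbf z$, together with the $2S$ remaining indices at which $(\mathbf G-\mathbf I)\mathbf z$ is largest in magnitude. By (3),
$$
\big\|\big((\mathbf G-\mathbf I)\mathbf z\big)_{\mathcal J}\big\|^2\le4S\omega^2,\qquad |(\mathbf G\mathbf z)_k|\le\omega\ \text{ for }k\notin\mathcal J. \tag{28}
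$$
We use the first bound of (22) on $\mathcal J$ and the second outside $\mathcal J$. This gives
$$
\|\tilde{\mathbf b}\|^2\le8S\omega^2+32Sa^2+4Na^2\rho^{-\varepsilon d/2}\le44\,Sa^2,
$$
because $\rho^{-\varepsilon d/2}\le\rho^{-D}=S/N$.

On $\mathcal E^c$, we apply (3) to at most $N/S$ blocks of indices. Since $\delta\le\omega\le a$,
$$
\|\tilde{\mathbf b}\|^2\le2(N/S)\delta^2\|\mathbf z\|^2+8Na^2\le8Na^2(1+\|\mathbf z\|^2).
$$
With (21), we conclude that $\mathsf E\|\tilde{\mathbf b}\|^2\le CSa^2$. Jensen's inequality and the law of total variance now give, for all $\mathbf x\in\mathcal X_S$,
$$
\|\mathbf b(\mathbf x)\|^2\le CSa^2,\qquad v(\mathbf x)\le CSa^2+\mathsf E\sum_k\operatorname{var}\big(\phi(u_k)\,\big|\,\mathbf y_1\big). \tag{29}
$$

### D. Choice of the Parameters

We distinguish three ranges of $\bar v$. Below, $K\ge3$ is a sufficiently large absolute constant, and $C_\varepsilon$ denotes constants depending only on $\varepsilon$.

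*Small variance: $\bar v\le e^{-L/2}$.* We use $\tilde{\mathbf x}$ itself. By (21), its variance and squared bias are at most $1800\,SL\le V$. In this range $\psi(\bar v)\ge L/2$.

*Intermediate variance: $e^{-L/2}<\bar v\le e^{Kd_0}$.* We use (25) with
$$
d=d_0+16+\lceil2\log_+(1/\bar v)\rceil,\qquad \Lambda^2=d/240.
$$
For large $N$ we have $d\le2L$, so (26) holds. Also, $a^2=240d\le C_\varepsilon\psi(\bar v)$.

By (27) and (28), the bound (24) applies on $\mathcal E$ to every $k\notin\mathcal J$. By (21), the expected number of other indices is at most $4S+N\,\mathsf P(\mathcal E^c)\le CS$, and for these we use (23). Then (29) yields
$$
v(\mathbf x)\le960\,Nd\,4^{-d}+CSL\,e^{L/60}.
$$
The first term is at most $V/2$, since $960\,d\,2^{-d}\le1/2$ and $2^{-d}\le\bar v$. For large $N$, the second is at most $Se^{L/2}/2\le V/2$.

*Large variance: $\bar v>e^{Kd_0}$.* We use (25) with $d=d_0$ and $\Lambda^2=\frac18\log\bar v$. Condition (26) follows from (20). The quantity $a^2=8d_0^2/\log\bar v$ is at most $C_\varepsilon\psi(\bar v)$, and also at most $\log\bar v$. By (23) and (29),
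$$
v(\mathbf x)\le CN\,\bar v^{1/4}\log\bar v\le V
$$
when $K$ is large enough.

In each range the variance is at most $V$ and the squared bias is at most $C_\varepsilon S\psi(\bar v)$. Together with Theorem 1, this determines the frontier.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. Suppose that (1), (4) and (20) hold, and that $N\ge N_0(\varepsilon,C_0)$. Then*
$$
c\,S\sigma^2\,\psi\Big(\frac V{N\sigma^2}\Big)\ \le\ B_{\mathbf H}^2(V)\ \le\ C_\varepsilon\,S\sigma^2\,\psi\Big(\frac V{N\sigma^2}\Big),
$$
*where $c>0$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$. The upper bound is attained by iterative hard thresholding followed by at most one correction step (25).*

Since Theorem 1 holds for every matrix satisfying (1), random sign matrices are optimal in this range up to a constant factor.

## VI. Special Case: Polynomial Variance

Fix $\eta\in(0,1)$ and $\theta>0$. Suppose that $S\le N^{1-\eta}$, $M\ge S(\log N)^{1+\eta}$, and $V=N^\theta\sigma^2\ge1800\,SL\sigma^2$. Then $L$ has order $\log N$, and $\log\bar v=(\theta-1)\log N$. Condition (20) holds for large $N$ if we choose $\varepsilon$ with $(1+\eta)(1-\varepsilon)>1$. Evaluating (2) gives the following.

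**Corollary.** *Under these assumptions together with (1) and (4), for all sufficiently large $N$,*
$$
B_{\mathbf H}^2(N^\theta\sigma^2)\ \asymp\ S\sigma^2\log N\times\begin{cases}1,&\theta<1,\\ 1/\log(M/S),&\theta=1,\\ 1/\log^2(M/S),&\theta>1.\end{cases}
$$
*Here $\asymp$ denotes equality up to factors depending only on $\eta$ and $\theta$. The lower bounds do not require (4).*

For $\mathbf H=\mathbf I$, the estimator $\hat{\mathbf x}=\mathbf y$ is unbiased with variance $N\sigma^2$. In the underdetermined model, a substantial bias remains at every polynomial variance. For any fixed $\theta>1$, the corollary gives these orders:

| Oversampling $M/S$ | Minimum squared bias |
|---|---|
| $(\log N)^q$ with $q>1$ | $S\sigma^2\log N/(\log\log N)^2$ |
| $\exp(q\sqrt{\log N})$ with $q>0$ | $S\sigma^2$ |
| $N^q$ with $q>0$ | $S\sigma^2/\log N$ |

With the polylogarithmic oversampling typical of compressed sensing, polynomial variance thus reduces the squared bias below the minimax risk by only a factor of order $(\log\log N)^2$. Reaching the oracle order $S\sigma^2$ is possible if and only if $\log(M/S)$ is at least of order $\sqrt{\log N}$.

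The bound also limits the benefit of averaging. Suppose that $R\le N^q$ independent observations are taken with the same matrix, one estimator is applied to each, and the results are averaged. This preserves the bias and divides the variance by $R$. If the worst-case mean squared error of the average is at most $S\sigma^2\log N$, the individual estimator has polynomial variance. By Theorem 1, that error is then at least of order $S\sigma^2\log N/\log^2(M/S)$. Averaging the observations first gives an error of order at most $S\sigma^2(\log N)/R$, by (21).

## VII. Conclusion

We determined, up to constant factors, the smallest worst-case bias compatible with a given worst-case variance in the underdetermined SLM. The number of measurements enters through $D=\log(N/S)/\log(M/S)$, which sets the order to which the mean response of an estimator must be flat. The lower bound holds for every matrix satisfying (1) and every variance. The matching upper bound holds for matrices satisfying (4), in the range (20).

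Two gaps remain. When $M/S$ is only $(\log N)^{1+o(1)}$, $S\le N^{1-\eta}$ and $\delta\le1/4$, Theorem 1 and (21) determine the frontier at polynomial variances above $1800\,SL\sigma^2$ only within a factor of order $(\log\log N)^2$. We also have not shown that Theorem 1 is tight for variances above the range (20).
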